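\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gn}{\bar g_N}
\newcommand{\gi}{\bar g_I}
\newcommand{\pno}{\bar P_{0,N}}
\newcommand{\pio}{\bar P_{0,I}}
\newcommand{\pmax}{P_{\max}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Voltage Collapse Stabilization\\ in Star DC Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constant power loads that ask for more than a line can deliver drive its
voltage to zero. Avraam and Mallada proposed a load controller against this
failure in star direct current networks. They proved that, when its damping
filter is slow enough, it locally stabilizes the high-voltage equilibrium
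below capacity and the proportional load shedding equilibrium above capacity,
whenever the latter exists with nonnegative conductances. Their proof
characterizes the whole spectrum of the Jacobian and takes limits in a
Routh--Hurwitz table. We give a short proof of the full theorem. An eigenvalue
in the closed right half-plane must solve one scalar equation. The triangle
inequality bounds its modulus from below, taking real parts bounds it from
above, and the two bounds are incompatible for a slow filter. When the
inflexible demand is strictly below capacity, the same bounds give an explicit
range of filter rates that is independent of the other gains and of the
flexible demand.
\end{abstract}

\section{Introduction}\label{sec:intro}

A load that regulates its own power responds to a shortfall by raising its
conductance. Past the point of maximum power transfer this response deepens
the shortfall, and the resulting runaway is known as voltage collapse
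\cite{vcv}. Operators usually guard against it by keeping a margin from that
point, which leaves part of the network's capacity unused.

Controlling the loads offers an alternative. Avraam, Rines, Sarker, Paganini
and Mallada \cite{acc} showed that, in a star direct current (DC) network,
cooperating loads can hold the system at maximum power transfer. Avraam and
Mallada \cite{am} then designed a different voltage collapse stabilization
(VCS) controller, built from a shared integrator and a damping filter of the
kind used in saddle-point dynamics \cite{ym}. Their main result
\cite[Theorem~5]{am} is that the desired equilibrium is locally asymptotically
stable, both below and above capacity, if the filter rate $a$ is small enough.

The only proof of this result that we know is the original one. It finds all
eigenvalues of the Jacobian through a lemma on rank-one perturbations and a
case analysis of eigenvectors. It then builds the Routh--Hurwitz table of a
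quartic factor and lets $a\to0^+$ in each loading regime. This suggests two
questions:
\begin{itemize}
\item Can stability be established without the spectrum and the table?
\item How small does $a$ have to be?
\end{itemize}

We address both by examining only the eigenvalues that would obstruct
stability. In the closed right half-plane, every division needed to eliminate
the individual loads is legitimate, so no cases arise and one scalar equation
remains. Its roots in that half-plane have modulus at least a positive constant
independent of $a$, and at most $v^*\sqrt a$, where $v^*$ is the equilibrium
voltage. For small $a$ there are therefore none. The argument treats both
regimes together, gives explicit conditions on $a$, and uses no outside result
except Lyapunov's indirect method.

Several ingredients have precedents. Summing the eigenvector equations over the
loads is a step in \cite[Appendix~A]{am}, and our scalar equation becomes the
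quartic of \cite[Lemma~3]{am} when its denominators are cleared. A scalar
rational equation also locates the eigenvalues of the earlier controller in
\cite{acc}. Excluding roots by taking real parts is the classical positive-real
argument \cite[Chapter~6]{khalil}; see \cite{pm,yhyf} for its use in power
systems and primal-dual dynamics. Our contribution is to leave the equation
unexpanded and to read the two bounds from it.

Sections~\ref{sec:setup} and~\ref{sec:vcs} recall the model, the controller and
the equilibria from \cite{am}. Section~\ref{sec:stab} proves the theorem and
derives a tuning rule, which Section~\ref{sec:example} illustrates.
Section~\ref{sec:concl} concludes. The one lemma is proved in
Appendix~\ref{app}.

\section{Problem Setup}\label{sec:setup}

A source of voltage $E>0$ feeds $n$ parallel loads through a line of
conductance $g_l>0$. The set $N=\{1,\dots,n\}$ is partitioned into a nonempty
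set $F$ of \emph{flexible} loads and a possibly empty set $I$ of
\emph{inflexible} loads. Load $i$ has conductance $g_i\ge0$ and demand
$P_{0,i}\ge0$. For $S\subseteq N$ we write $\bar g_S=\sum_{i\in S}g_i$, and
likewise for other vectors. The load voltage and the power mismatch of load $i$
are
\begin{equation}\label{eq:v}
 v=\frac{Eg_l}{\gn+g_l},\qquad \Delta P_i=v^2g_i-P_{0,i}.
\end{equation}

\noindent\textbf{Network Capacity:} The total mismatch
$f(\gn):=v^2\gn-\pno$ depends on $g$ only through $\gn$, and
\begin{equation}\label{eq:fprime}
 f'(\gn)=\frac{(Eg_l)^2(g_l-\gn)}{(\gn+g_l)^3},\qquad
 f''(g_l)=-\frac{E^2}{8g_l}.
\end{equation}
Thus $f$ increases strictly from $f(0)=-\pno$ to $f(g_l)=\pmax-\pno$ and
decreases afterwards, where $\pmax:=E^2g_l/4$ is the capacity of the line.

\section{Voltage Collapse Stabilization}\label{sec:vcs}

\subsection{VCS Controller}

Let $a,b>0$ and $\kappa_i>0$ for $i\in F$, and put
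$\bar\kappa=\sum_{i\in F}\kappa_i$. The closed-loop system of
\cite[Eq.~(15)]{am} is
\begin{subequations}\label{eq:sys}
\begin{align}
 \dot g_i&=-\Delta P_i-\kappa_i\phi+b(\hat g_i-g_i), && i\in F,\\
 \dot g_i&=-\Delta P_i, && i\in I,\\
 \dot\phi&=f(\gn)\,f'(\gn),\\
 \dot{\hat g}_i&=a(g_i-\hat g_i), && i\in F.
\end{align}
\end{subequations}
The vector field is smooth on the open set $\{\gn>-g_l\}$, so it can be
linearized even at points where some $g_i$ vanish.

\subsection{Equilibrium Characterization}

As in \cite{am}, equilibria $(g^*,\phi^*,\hat g^*)$ are taken with
$g^*\in\R^n_{\ge0}$. They satisfy $\hat g_i^*=g_i^*$ and
$\Delta P_i=-\kappa_i\phi^*$ on $F$, and $\Delta P_i=0$ on $I$. Hence
$f=-\bar\kappa\phi^*$, and $ff'=0$ leaves two possibilities.
\begin{itemize}
\item \emph{Load satisfaction} ($f=0$). Here $\phi^*=0$ and
$g_i^*=P_{0,i}/(v^*)^2$ for all $i$. If $\pno>\pmax$, there is no such
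equilibrium. If $\pno<\pmax$, exactly one has $\gn^*\le g_l$, and for it
$\gn^*<g_l$. We call it the \emph{high-voltage} equilibrium.
\item \emph{Proportional allocation} ($f'=0$). Here $\gn^*=g_l$, $v^*=E/2$ and
$\phi^*=(\pno-\pmax)/\bar\kappa$. Each flexible load receives
$P_{0,i}-\kappa_i\phi^*$ and each inflexible load receives $P_{0,i}$, which
determines $g^*$. This equilibrium exists exactly when these powers are
nonnegative.
\end{itemize}

\section{Stability Analysis of VCS Controller}\label{sec:stab}

We use Lyapunov's indirect method
\cite[Theorem~4.7 and Corollary~4.3]{khalil}: an equilibrium of a continuously
differentiable vector field is locally exponentially stable if all eigenvalues
of the Jacobian have negative real part, and unstable if some eigenvalue has
positive real part.

\subsection{Stability of the Desired Equilibria}

To an equilibrium of \eqref{eq:sys} we attach the numbers
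\begin{equation}\label{eq:const}
 w=(v^*)^2,\quad \beta=\frac{2w}{\gn^*+g_l},\quad
 p=w-\beta\gn^*,\quad q=w-\beta\gi^*,\quad c=(ff')'(\gn^*).
\end{equation}
None of them depends on $a$ or $b$.

\begin{lemma}[Scalar Eigenvalue Equation]\label{lem:scalar}
Let $c\neq0$ and $\re\lambda\ge0$. Then $\lambda$ is an eigenvalue of the
Jacobian of \eqref{eq:sys} at the equilibrium if and only if
\begin{equation}\label{eq:scalar}
 \lambda^2+p\lambda+\bar\kappa c
 +b\lambda\cdot\frac{\lambda}{\lambda+a}\cdot\frac{\lambda+q}{\lambda+w}=0.
\end{equation}
\end{lemma}

The proof, in Appendix~\ref{app}, consists of adding up the linearized load
equations. The next statement is \cite[Theorem~5]{am}, with the smallness of
$a$ made explicit.

\begin{theorem}[Stability of VCS Controller]\label{thm:main}
Fix the network, the demands, and the gains $b>0$ and $\kappa_i>0$. For all
sufficiently small $a>0$:
\begin{enumerate}
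\item[(1)] If $\pno>\pmax$, the proportional allocation equilibrium, whenever
it exists, is locally exponentially stable.
\item[(2)] If $\pno<\pmax$, the high-voltage equilibrium is locally
exponentially stable.
\end{enumerate}
In both cases it suffices that $a$ satisfy at least one of the conditions
\begin{align}
 aw+(p+b)\sqrt{aw}&<\bar\kappa c,\label{eq:cond1}\\
 aw&\le q(a+w).\label{eq:cond2}
\end{align}
\end{theorem}

\begin{proof}
Both equilibria have $0\le\gi^*\le\gn^*\le g_l$, so $0\le p\le q\le w$. Both
also have $c>0$: by \eqref{eq:fprime}, $c=(f')^2+ff''$ equals
$(\pno-\pmax)E^2/(8g_l)$ in case (1) and $f'(\gn^*)^2$ in case (2). In
particular, \eqref{eq:cond1} holds for all small $a$.

Suppose that the Jacobian has an eigenvalue $\lambda$ with $\re\lambda\ge0$.
Then $|\lambda|\le|\lambda+a|$ and $|\lambda+q|\le|\lambda+w|$, so the triangle
inequality in \eqref{eq:scalar} gives
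\begin{equation}\label{eq:lower}
 \bar\kappa c\le|\lambda|^2+(p+b)|\lambda|.
\end{equation}
Thus $\lambda\ne0$, and dividing \eqref{eq:scalar} by $\lambda$ yields
\[
 \lambda+p+\frac{\bar\kappa c}{\lambda}+b\,\frac{\lambda+q}{D}=0,
 \qquad\text{where}\quad
 D:=\frac{(\lambda+a)(\lambda+w)}{\lambda}=\lambda+a+w+\frac{aw}{\lambda}.
\]
The first three terms have nonnegative real part, so the fourth has nonpositive
real part. That is, $\re\bigl[(\lambda+q)\overline D\,\bigr]\le0$, where the
overline denotes complex conjugation. On the other hand,
\[
 \re(\lambda\overline D)
 =|\lambda|^2+(a+w)\re\lambda+aw\re\bigl(\lambda/\overline\lambda\,\bigr)
 \ge|\lambda|^2-aw,
 \qquad \re(q\overline D)\ge q(a+w).
\]
Adding these inequalities, we obtain
\begin{equation}\label{eq:upper}
 |\lambda|^2\le aw-q(a+w)\le aw.
\end{equation}
Under \eqref{eq:cond1} this contradicts \eqref{eq:lower}, and under
\eqref{eq:cond2} it contradicts $\lambda\neq0$. Hence every eigenvalue has
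negative real part, and Lyapunov's indirect method completes the proof.
\end{proof}

\subsection{Choice of the Filter Rate}

Condition \eqref{eq:cond1} alone proves the theorem of \cite{am}, including the
extreme case $\pio=\pmax$, in which the flexible loads are shed completely and
$q=0$. When $\pio<\pmax$, condition \eqref{eq:cond2} gives more: a single
filter rate works for all values of the other gains and of the flexible demand.

\begin{corollary}[Gain-Independent Tuning]\label{cor:rule}
Fix the network, the inflexible demands with $\pio\le\pmax$, and $a>0$. If
\begin{equation}\label{eq:rule}
 \Bigl(1+\frac{4a}{E^2}\Bigr)\pio\le\pmax,
\end{equation}
then conclusions (1) and (2) of Theorem~\ref{thm:main} hold for all
$b,\kappa_i>0$ and all flexible demands. If \eqref{eq:rule} fails, then for all
$b,\kappa_i>0$ there are flexible demands with $\pno>\pmax$ for which the
proportional allocation equilibrium exists and its Jacobian has a purely
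imaginary eigenvalue.
\end{corollary}

\begin{proof}
Since $w\gi^*=\pio$, equations \eqref{eq:v} and \eqref{eq:const} give
$w-q=2v^*\pio/(Eg_l)$. Condition \eqref{eq:cond2} says that
$(w-q)(a+w)\le w^2$, and is therefore equivalent to
\[
 \Bigl(1+\frac{a}{(v^*)^2}\Bigr)\pio\le\frac{v^*Eg_l}{2}.
\]
This is \eqref{eq:rule} when $v^*=E/2$, and it is weaker when $v^*>E/2$. Both
equilibria have $v^*\ge E/2$, which proves the first claim.

Now let \eqref{eq:rule} fail. For $\varepsilon>0$, choose
$P_{0,i}=(\kappa_i/\bar\kappa)(\pmax-\pio+\varepsilon)$ for $i\in F$. Then
$\pno=\pmax+\varepsilon$, and the proportional allocation equilibrium exists
with $p=0$ and $c=\varepsilon E^2/(8g_l)$. The number $\omega^2:=aw-q(a+w)$ is
positive and independent of $\varepsilon$. At $\lambda=\mathrm{i}\omega$ we
have $(\lambda+a)(\lambda+w)=(a+w)(\lambda+q)$, so \eqref{eq:scalar} reads
\[
 \bar\kappa c=\omega^2\Bigl(1+\frac{b}{a+w}\Bigr).
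\]
This holds for some $\varepsilon>0$, and Lemma~\ref{lem:scalar} applies.
\end{proof}

\begin{remark}[The Low-Voltage Equilibrium]
For $0<\pno<\pmax$ there is a second load satisfaction equilibrium, with
$\gn^*>g_l$, $p=f'(\gn^*)<0$ and $c=p^2$. Clearing denominators in
\eqref{eq:scalar} gives a real monic quartic whose linear coefficient is
$p\,[aw+\bar\kappa p(a+w)]$. As $\pno$ increases to $\pmax$ with all gains
fixed, $p\to0$ and $w\to E^2/4$, so this coefficient becomes negative. A real
monic polynomial with all roots in the closed left half-plane has no negative
coefficient. By Lemma~\ref{lem:scalar}, this equilibrium is therefore unstable
close to capacity. Its stability there is asserted in \cite[Lemma~4]{am} and
used in the bifurcation analysis of \cite[Theorem~6]{am}; that assertion does
not hold for a fixed $a>0$. The stability theorem of \cite{am} is unaffected.
\end{remark}

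\section{Numerical Example}\label{sec:example}

Take $E=2$ and $g_l=1$, so that $\pmax=1$. For $a=0.1$, the rule
\eqref{eq:rule} allows any inflexible demand up to $10/11$, whatever the other
gains. For $a=1$ it allows only $1/2$. To see what happens beyond that limit,
let $a=1$, $b=2$, $\pio=5/8$, and let one flexible load have $\kappa_1=1$ and
$P_{0,1}=11/8$. Then $w=1$, $p=0$, $q=3/8$ and $c=1/2$. After clearing
denominators, \eqref{eq:scalar} factors as
\[
 \bigl(\lambda^2+\tfrac14\bigr)\bigl(\lambda^2+4\lambda+2\bigr)=0,
\]
so the linearized system has an undamped oscillation of angular frequency
$1/2$.

\section{Conclusions}\label{sec:concl}

The stability theorem of Avraam and Mallada follows from the scalar equation
\eqref{eq:scalar} and the two bounds \eqref{eq:lower} and \eqref{eq:upper}. The
second bound also explains why the filter should be slow: the damping term can
have negative real part only when $|\lambda|<v^*\sqrt a$, and a small $a$ keeps
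every right half-plane root out of that range. As in \cite{am}, the result is
local, concerns star networks, and excludes the critical demand $\pno=\pmax$,
where $c=0$ and linearization is inconclusive.

\appendix
\section{Proof of Lemma \ref{lem:scalar}}\label{app}

Let $x$, $\psi$ and $y$ be the components of a complex vector along $g$, $\phi$
and $\hat g$, and let $s=\bar x_N$. By \eqref{eq:v}, the derivative of $v^2$
with respect to $\gn$ at the equilibrium is $-\beta$, so $\Delta P_i$
linearizes to $wx_i-\beta g_i^*s$. The eigenvector equation for $\hat g_i$
gives $y_i=ax_i/(\lambda+a)$. Hence $b(x_i-y_i)=hx_i$, where
\[
 h:=\frac{b\lambda}{\lambda+a},\qquad
 \re h=b\,\frac{|\lambda|^2+a\re\lambda}{|\lambda+a|^2}\ge0.
\]
The remaining eigenvector equations are
\begin{subequations}\label{eq:eig}
\begin{align}
 (\lambda+w+h)\,x_i&=\beta g_i^*s-\kappa_i\psi, && i\in F,\label{eq:eigF}\\
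 (\lambda+w)\,x_i&=\beta g_i^*s, && i\in I,\label{eq:eigI}\\
 \lambda\psi&=cs.
\end{align}
\end{subequations}
Both $\lambda+w$ and $\lambda+w+h$ have positive real part, so they are
nonzero. If $\psi=0$, then $s=0$, and hence $x=0$ and $y=0$. Every eigenvector
can therefore be scaled so that $\psi=c$ and $s=\lambda$. With these values,
\eqref{eq:eigF} and \eqref{eq:eigI} determine $x$, and $\lambda$ is an
eigenvalue exactly when this $x$ satisfies $\bar x_N=\lambda$.

Summing \eqref{eq:eigI} over $I$, and then \eqref{eq:eigF} and \eqref{eq:eigI}
over all loads, gives
\[
 (\lambda+w)\,\bar x_I=(w-q)\lambda,\qquad
 (\lambda+w+h)\,\bar x_N=(w-p)\lambda-\bar\kappa c+h\bar x_I.
\]
Consequently,
\[
 (\lambda+w+h)(\lambda-\bar x_N)
 =\lambda^2+p\lambda+\bar\kappa c+h(\lambda-\bar x_I)
 =\lambda^2+p\lambda+\bar\kappa c+h\lambda\,\frac{\lambda+q}{\lambda+w}.
\]
The last expression is the left side of \eqref{eq:scalar}, so it vanishes if
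and only if $\bar x_N=\lambda$.\qed

\begin{thebibliography}{9}

\bibitem{am}
C.~Avraam and E.~Mallada.
Voltage collapse stabilization in star DC networks.
arXiv:2104.09381, 2021.

\bibitem{acc}
C.~Avraam, J.~Rines, A.~Sarker, F.~Paganini, and E.~Mallada.
Voltage collapse stabilization: A game theory viewpoint.
arXiv:1810.10133, 2018.

\bibitem{khalil}
H.~K. Khalil.
\emph{Nonlinear Systems}, 3rd edition.
Prentice Hall, 2002.

\bibitem{pm}
R.~Pates and E.~Mallada.
Decentralized robust inverter-based control in power systems.
arXiv:1612.05812, 2016.

\bibitem{vcv}
T.~Van Cutsem and C.~Vournas.
\emph{Voltage Stability of Electric Power Systems}.
Kluwer, 1998.

\bibitem{yhyf}
S.~Yamashita, T.~Hatanaka, J.~Yamauchi, and M.~Fujita.
Passivity-based generalization of primal-dual dynamics for non-strictly convex
cost functions.
\emph{Automatica}, 112:108712, 2020.

\bibitem{ym}
P.~You and E.~Mallada.
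Saddle flow dynamics: Observable certificates and separable regularization.
arXiv:2009.14714, 2020.

\end{thebibliography}

\end{document}
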